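# When Does Anisotropic Data Help Rotation-Invariant Algorithms Learn Sparse Targets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation-invariant algorithms, which include fully-connected nets trained by SGD from Gaussian initialization, are poor at exploiting sparsity. For logistic regression with $n$ sampled labels in dimension $d$, Ghosh, Yu, Warmuth and Bartlett (2026) proved an excess risk of order $d/n$ under isotropic inputs, and left the anisotropic case open. The hurdle is that anisotropic inputs reveal the coordinate system to the learner. We resolve this problem. An $\Omega(\min\{1,d/n\})$ lower bound holds on every single task with bounded signal, a unit-norm target, and Gaussian inputs whose covariance is bounded below. It also holds for general smooth inputs under moment conditions, with no symmetry or independence.

For an arbitrary spectrum, $d$ is replaced by an effective dimension. If a unit-variance signal lies along a principal direction of variance $\lambda_j$, the best rotation-invariant algorithm has risk $\Theta(\min\{1,D_j/n\})$, where $D_j=\sum_i\min\{1,\lambda_i^2/\lambda_j^2\}$, as soon as $D_j$ exceeds an absolute constant. Finally, for every Gaussian covariance and every nonzero target, we find the exact leading constant of the optimal risk as $n\to\infty$.

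## 1 Introduction

Many prediction problems have a large number of features, only a few of which matter. If $k$ out of $d$ features are relevant, one hopes for excess risk $O(k\log d/n)$ from $n$ examples. Fully-connected ("FC") nets trained in the standard way face an obstruction. Their predictions do not change when training and test inputs are rotated together, whereas sparsity is destroyed by rotation (Ng, 2004).

Li, Zhang and Arora (2021) used this symmetry to prove lower bounds on a *single* task, against all such algorithms at once. Their observation is that an algorithm which solves the task must solve each of its rotated copies. They take standard Gaussian inputs, so that the copies differ only in their labels. For sparse targets with noisy labels, arguments of this type give risk $\Omega(d/n)$ under the square loss (Warmuth et al., 2025) and the logistic loss (Ghosh et al., 2026).

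Real inputs are not rotationally symmetric. Ghosh et al. report experiments in which the gap survives anisotropy, and in their concluding section they leave the corresponding lower bound open. The difficulty is real. A learner can estimate the principal axes of the inputs without violating rotation invariance, and then run a sparse method in the estimated basis. If the eigenvalues are distinct, only finitely many orthogonal maps preserve the input distribution, and almost nothing remains of the usual argument.

The current paper settles the question. We let the input distribution rotate along with the target, and measure how much each example reveals about each infinitesimal rotation. For smooth inputs of comparable scales, the inputs turn out to reveal at most a constant multiple of what the labels reveal about the rotations that matter. So the $d/n$ bound survives. For widely varying scales, the same calculation says which directions remain costly.

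A concrete task shows the form of the answer. Let the features be independent Gaussians with arbitrary variances $\lambda_1\ge\dots\ge\lambda_d$, and let the label be $1$ with probability $\sigma(x_j/\sqrt{\lambda_j})$, where $\sigma$ is the logistic function. A permutation equivariant algorithm attains excess risk $\ln(2d)/(n+1)$. The best rotation-invariant algorithm, even one designed for this very task, has excess risk

$$
\Theta\Big(\min\Big\{1,\frac{D_j}{n}\Big\}\Big),\qquad D_j=j+\sum_{i>j}\frac{\lambda_i^2}{\lambda_j^2},
$$

provided $D_j$ exceeds an absolute constant. Thus each feature of larger variance costs a full dimension, and each feature of smaller variance costs its squared variance ratio. For every spectrum, at least half of the features cost $\Omega(d)$. On the other hand, the top features of a rapidly decaying spectrum are cheap, so a $d/n$ bound cannot hold unconditionally.

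**Extension to general targets and inputs.** For a general target, our lower bound averages the above expression over the principal directions, weighted by the signal they carry. As a consequence, on any Gaussian task with bounded signal, if some rotation-invariant algorithm reaches risk $\varepsilon$ with $n$ examples, then a linear spectral method reaches $O(\varepsilon)$ with $n/\varepsilon$ examples. The main lower bounds do not need Gaussian inputs. They do need some smoothness, and we show that they fail on the hypercube.

**Paper structure.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 has two warm-up examples and an outline of the method. Section 5 gives the lower bounds and the matching upper bounds. The longer proofs are in the appendix.

## 2 Related Works

Ng (2004) proved a worst-case $\Omega(d)$ sample lower bound for rotation-invariant learners. Li, Zhang and Arora (2021) obtained $\Omega(d^2)$ on one quadratic task, by passing to its orbit and packing the orbit in the tangent space of the orthogonal group. We take both the reduction and the move to the tangent space from them. Their counting step requires the inputs to be independent of the hidden rotation, and this is the step we replace. The general lower bound of Abbe and Boix-Adserà (2022) for noisy gradient descent also assumes an invariant input distribution.

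Warmuth, Kotłowski and Amid (2021) treated noiseless sparse targets with fewer than $d$ examples. Warmuth et al. (2025) and Ghosh et al. (2026) are closest to our problem. They show that noise keeps rotation-invariant algorithms suboptimal when $n>d$. Their lower bounds do not cover inputs that carry information about the rotation.

The closest technique is that of Wahl (2021, 2022), who proved van Trees inequalities for equivariant models and applied them to principal component analysis. Our Theorem 5.1 belongs to this family (see also Gill and Levit, 1995). The additional issue in our setting is that the learner outputs an arbitrary function, which is scored under a distribution that itself rotates. We handle this by letting the direction of rotation depend on the test point.

Our finite-sample upper bound uses a smoothed form of principal component regression. It relies on the observation of Brillinger (1982) that least squares recovers a Gaussian single-index model up to scale. It also uses the fact, central to Bartlett et al. (2020), that low-variance features add nearly a multiple of the identity to the Gram matrix.

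## 3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal O(d)$ for the orthogonal group, and $\mathfrak{so}(d)$ for the skew-symmetric matrices. Throughout, $d\ge2$ and $\sigma(t)=1/(1+e^{-t})$. The divergence between Bernoulli distributions with means $p$ and $q$ is $\mathrm{kl}(p,q)$. Positive constants $c,C$ may change from line to line.

### 3.1 Tasks

A *task* $P$ consists of an input distribution on $\mathbb R^d$ and a target $w\in\mathbb R^d$. Given $x$, the label $y\in\{0,1\}$ has mean $p(x)=\sigma(w^\top x)$. An algorithm $\mathcal A$ maps a sample $S=\{(x^t,y^t)\}_{t=1}^n$ to a possibly random function $\mathcal A(S):\mathbb R^d\to[0,1]$. Its expected excess logistic risk is

$$
R_n(\mathcal A,P)=\mathbb E\ \mathrm{kl}\big(p(x),\mathcal A(S)(x)\big),
$$

where $S$ is i.i.d. from $P$ and $x$ is an independent test input.

An input density $\rho$ is *regular* if it is positive and $C^1$, and both $x$ and its score $\psi(x)=-\nabla\log\rho(x)$ have finite fourth moments. Integration by parts then gives $\mathbb E\psi=0$ and $\mathbb E\,x\psi^\top=I_d$.

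For a covariance $\Sigma\succ0$, let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues and $\Lambda$ their diagonal matrix. Let $u_1,\dots,u_d$ be the coordinates of $\Sigma^{1/2}w$ in an eigenbasis. Thus $u_j^2$ is the signal along direction $j$, and $\|u\|^2=w^\top\Sigma w$.

**Definition 3.1 (Effective dimension).** For $\mu>0$, let $D(\mu)=\sum_{i=1}^d\min\{1,\lambda_i^2/\mu^2\}$. Put $D_j=D(\lambda_j)$, and note that $j\le D_j\le d$.

### 3.2 Equivariance and training algorithms

**Definition 3.2 (Equivariant algorithms).** Write $US=\{(Ux^t,y^t)\}_{t=1}^n$. An algorithm is *orthogonal equivariant*, or *rotation invariant*, if $\mathcal A(US)\circ U$ and $\mathcal A(S)$ have the same distribution for all $S$ and all $U\in\mathcal O(d)$. We let $R_n^*(P)$ be the infimum of $R_n(\mathcal A,P)$ over these algorithms.

SGD on an FC net of any depth and width is equivariant if the first layer is initialized i.i.d. centered Gaussian. This remains true with momentum and weight decay (Li, Zhang and Arora, 2021, Appendix C). The infimum defining $R_n^*(P)$ is taken after $P$ is fixed, so our lower bounds allow the architecture and all hyperparameters to be tuned to the task.

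We use two consequences of the definition. First, $R_n^*(P)$ is unchanged when the inputs and the target are rotated together, so we may work in any orthonormal basis. Second, the averaged prediction $F(S,x)=\mathbb E_{\mathcal A}[\mathcal A(S)(x)]$ satisfies

$$
F(US,Ux)=F(S,x)\quad\text{for all }U\in\mathcal O(d). \tag{1}
$$

By convexity and Lemma A.1,

$$
R_n(\mathcal A,P)\ \ge\ \mathbb E\,\mathrm{kl}(p,F)\ \ge\ 2\,\mathbb E(F-p)^2. \tag{2}
$$

Our benchmark is the following standard bound (see Yang and Barron, 1999).

**Proposition 3.3.** *If $w$ has $k$ nonzero coordinates, there is an algorithm equivariant under signed permutations whose risk is at most $k\ln(2d)/(n+1)$ for every input distribution.*

*Proof.* Put the uniform prior on the at most $(2d)^k$ signed permutations of $w$. On $n+1$ examples, the cumulative log loss of the sequential Bayes predictors exceeds that of $w$ by at most $k\ln(2d)$. Output the average of these $n+1$ predictors, which depends on only $n$ examples, and use convexity. ∎

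## 4 Warm-up Examples and Proof Overview

### 4.1 Example 1: using only the symmetries of the inputs

Let $x=\Lambda^{1/2}z$ with $z\sim N(0,I_d)$. If the eigenvalues are distinct, the only orthogonal maps that preserve the inputs are sign flips. Here is the bound they give.

Put $\kappa=\mathbb E\sigma'(u^\top z)$ and $m_j(S)=\mathbb E_x[F(S,x)z_j]$. Stein's identity gives $\mathbb E[pz_j]=\kappa u_j$. By (2) and Bessel's inequality, the risk is at least $2\sum_j\mathbb E(m_j-\kappa u_j)^2$.

Let $Q$ flip coordinate $j$. By (1), $m_j(QS)=-m_j(S)$. The sample $QS$ comes from the task with $u_j$ negated, so by Lemma A.1 the KL divergence between the laws of $S$ and $QS$ is at most $nu_j^2/2$. If $nu_j^2\le1$, their total variation distance is at most $1/2$. Hence $u_jm_j(S)\le0$ with probability at least $1/4$, and

$$
R_n^*(P)\ \ge\ \frac{\kappa^2}{2}\sum_{j:\ nu_j^2\le1}u_j^2. \tag{3}
$$

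This is useful for targets with many weak components. For a unit signal spread equally over $k$ coordinates, it says nothing once $n>k$.

### 4.2 Example 2: inputs that give the basis away

Let $x$ be uniform on $\{\pm1\}^d$ and $w=e_1$. The covariance is the identity. Nevertheless, $R_n^*(P)\le e^{-cn}$ for $n\ge Cd$.

To see this, consider the set $V(S)$ of vectors $v$ such that $v^\top x^t\in\{\pm1\}$ for all $t$. A fresh input avoids any given proper subspace with probability at least $1/2$. So, except with probability $e^{-cn}$, the first half of the sample spans $\mathbb R^d$ and leaves at most $2^d$ candidates for $v$.

Unless a candidate is some $\pm e_j$, the function $(v^\top x)^2-1$ is a nonzero polynomial of degree at most two on the cube. It is therefore nonzero with probability at least $1/4$. The second half of the sample eliminates all such candidates, except with probability $2^d(3/4)^{\lfloor n/2\rfloor}$.

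The algorithm picks the $v\in V(S)$ that maximizes $\sum_t(y^t-\frac12)v^\top x^t$, and predicts $\sigma(v^\top x)$ truncated to $[\sigma(-1),\sigma(1)]$. If there is no unique maximizer, it predicts $1/2$. It is equivariant, has bounded loss, and by Hoeffding's inequality finds $e_1$ with probability $1-e^{-cn}$.

Thus a lower bound for non-symmetric inputs must limit how fast the inputs reveal the basis.

### 4.3 Proof overview for anisotropic lower bounds

By (1) and (2), it suffices to show that $p(x)$ is far in $L^2$ from every invariant function of $(S,x)$. We do so by constructing a random variable $T$ that is orthogonal to all invariant functions but correlated with $p$.

Such variables arise from differentiating along the orbit of the task. For instance, rotate the target coordinate $j$ toward another coordinate $i$. Scale the angle so that the logit moves at unit speed. Then one label carries $O(1)$ Fisher information about the angle, and one smooth input carries $O(1+\lambda_j^2/\lambda_i^2)$. This plane should therefore contribute about $\frac1n\min\{1,\lambda_i^2/\lambda_j^2\}$ to the risk. To make the contributions of different planes add up, we weight the rotation toward $i$ by coordinate $i$ of the test point.

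## 5 Lower Bounds

We start with a general inequality, from which the lower bounds in Theorems 5.2, 5.3 and 5.7 follow.

Fix matrices $A_1,\dots,A_m\in\mathfrak{so}(d)$ and linear functions $g_1,\dots,g_m$ on $\mathbb R^d$. Let $L_af(x)=(A_ax)^\top\nabla f(x)$ be the derivative along the rotation generated by $A_a$. The corresponding score of a labeled example is

$$
\xi_a(x,y)=L_a\log\rho(x)+(y-p(x))\,w^\top A_ax.
$$

Define

$$
T_0=\sum_a\big(L_ag_a+g_aL_a\log\rho\big)(x),\qquad T_t=\sum_ag_a(x)\,\xi_a(x^t,y^t)\quad(1\le t\le n),
$$

$$
T=\sum_{t=0}^nT_t,\qquad N=\sum_a\mathbb E\big[\sigma'(w^\top x)\,g_a(x)\,w^\top A_ax\big].
$$

**Theorem 5.1.** *Suppose the input density is regular. Every bounded measurable $F$ satisfying (1) has $\mathbb E[(F-p)T]=N$. Consequently,*

$$
R_n^*(P)\ \ge\ \frac{2N^2}{\mathbb ET_0^2+n\,\mathbb ET_1^2} \tag{4}
$$

*whenever the denominator is positive and finite.*

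*Proof.* Let $\varphi_\theta$ apply $e^{\theta A_a}$ to all $n+1$ inputs, and let $\mathcal L_a$ be the derivative along this flow. The flow preserves $F$ and Lebesgue measure. Suppose $H$ is $C^1$ in the inputs, and that $H$ and $\mathcal L_aH$ are integrable. Multiply the identity $H\circ\varphi_1-H=\int_0^1(\mathcal L_aH)\circ\varphi_\theta\,d\theta$ by $F$, integrate over inputs, and sum over labels. Fubini's theorem and a change of variables give

$$
\int F\,\mathcal L_aH=0. \tag{5}
$$

Let $\pi$ be the joint density of $(S,x)$. By the product rule, $\sum_a\mathcal L_a\big(g_a(x)\pi\big)=T\pi$, and regularity makes every term integrable. Thus (5) gives $\mathbb E[FT]=0$.

Next use the one-input version of (5) with $F=1$. Taking $H$ to be the density of a labeled example gives $\mathbb E\xi_a=0$. Taking $H=pg_a\rho$ and summing over $a$ gives

$$
\mathbb E[pT_0]=-\sum_a\mathbb E[g_aL_ap]=-N.
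$$

Given $x$, the variables $T_1,\dots,T_n$ are i.i.d. and centered. Hence $\mathbb E[pT]=-N$ and $\mathbb ET^2=\mathbb ET_0^2+n\mathbb ET_1^2$. Now (4) follows from (2) and the Cauchy–Schwarz inequality. ∎

### 5.1 $\Omega(d/n)$ lower bound for general smooth inputs

Our first application assumes neither symmetry nor independence.

**Theorem 5.2 (Smooth inputs, any unit target).** *Suppose $\rho$ is regular, and that $\mathbb E(v^\top x)^6\le K$ and $\mathbb E(v^\top\psi)^6\le K$ for all unit vectors $v$. Then for every unit target $w$ and every $n\ge1$,*

$$
R_n^*(P)\ \ge\ c\min\{1,d/n\},
$$

*where $c>0$ depends only on $K$.*

*Proof.* Choose a basis in which $w=e_1$. For $i\ge2$, take $L_i=x_i\partial_1-x_1\partial_i$ and $g_i=x_i$.

**Numerator.** We have $N=\sum_{i\ge2}\mathbb E[\sigma'(x_1)x_i^2]$. From $\mathbb E[x_i\psi_i]=1$ we get $\mathbb Ex_i^2\ge K^{-1/3}$. Also $\mathbb E[x_i^2\mathbf 1\{|x_1|>r\}]\le K^{2/3}/r^2$. Taking $r=\sqrt{2K}$ gives $N\ge\frac12\sigma'(r)K^{-1/3}(d-1)$.

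**Denominator.** We have $T_0=\sum_{i\ge2}(-x_1-x_i^2\psi_1+x_1x_i\psi_i)$. By Hölder's inequality each summand has $L^2$ norm at most $C$, so $\mathbb ET_0^2\le Cd^2$. Put $v=(0,x_2,\dots,x_d)$, and let $(x',y')$ be the first training example. Then

$$
T_1=-(v^\top x')\,\psi_1(x')+x_1'\,v^\top\psi(x')+(y'-p(x'))\,v^\top x'.
$$

Therefore $\mathbb E[T_1^2\mid x]\le C\|v\|^2$, and $\mathbb ET_1^2\le Cd$. By (4), $R_n^*(P)\ge cd^2/(d^2+nd)$. ∎

**Remark.** Let $x_0$ be any random vector with bounded directional sixth moments, and let $x=x_0+\eta\zeta$ with $\zeta\sim N(0,I_d)$ independent. Then $\psi(x)=\mathbb E[\zeta\mid x]/\eta$, so the theorem applies for each fixed $\eta>0$. In particular, adding a small constant amount of Gaussian noise to the inputs of Example 2 restores the $d/n$ bound.

### 5.2 Lower bound for an arbitrary spectrum

We now remove all restrictions on the scales of the features. Say that the inputs have *$K$-regular independent components* if, in some orthonormal basis, $x=\Lambda^{1/2}z$ and the following hold:

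- The $z_i$ are independent, with mean zero and variance one.
- Each $z_i$ has a regular density with score $\psi_i$, and $\mathbb Ez_i^4\le K$ and $\mathbb E\psi_i^4\le K$.

The coordinates $u_j$ refer to this basis. Every $N(0,\Sigma)$ qualifies, with $K=3$.

**Theorem 5.3 (Any spectrum, any target).** *Suppose the inputs have $K$-regular independent components and $w^\top\Sigma w\le B^2$. There are constants $c,C_0>0$, depending only on $K$ and $B$, such that for every $n\ge1$,*

$$
R_n^*(P)\ \ge\ c\sum_{j:\ D_j\ge C_0}u_j^2\,\min\Big\{1,\frac{D_j}{n}\Big\}.
$$

*Proof.* For $i\ne j$, put $r_{ij}=\lambda_j/\lambda_i$ and take the generator

$$
L_{ij}=\sqrt{r_{ij}}\,\big(x_i\partial_{x_j}-x_j\partial_{x_i}\big)=z_i\partial_{z_j}-r_{ij}z_j\partial_{z_i}.
$$

Let $E_j=\sum_{i\ne j}(1+r_{ij}^2)^{-1}$, and note that $E_j\ge(D_j-1)/2$. Set

$$
\gamma=\tfrac12\sigma'(2B\sqrt K),\qquad C_0=2+\frac{B^2}{4\gamma},\qquad \mathcal J=\{j:D_j\ge C_0\}.
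$$

For $j\in\mathcal J$ we have $E_j\ge D_j/4$ and $E_j\ge B^2/(8\gamma)$. We apply Theorem 5.1 with $g_{ij}=a_{ij}z_i$, where

$$
a_{ij}=\frac{u_j\,\mathbf 1\{j\in\mathcal J,\ i\neq j\}}{(1+r_{ij}^2)(n+E_j)}.
$$

Put $\Phi=\sum_{j\in\mathcal J}u_j^2E_j/(n+E_j)$. We may assume $\Phi>0$. We will show that $N\ge\gamma\Phi/2$ and that the denominator of (4) is at most $C\Phi$. This suffices, because $E_j/(n+E_j)\ge\frac18\min\{1,D_j/n\}$ on $\mathcal J$.

**Numerator.** Write $\sigma'$ for $\sigma'(u^\top z)$. Then

$$
N=\sum_{i\ne j}a_{ij}\Big(u_j\,\mathbb E[\sigma'z_i^2]-r_{ij}u_i\,\mathbb E[\sigma'z_iz_j]\Big).
$$

The Cauchy–Schwarz and Chebyshev inequalities give $\mathbb E[z_i^2\mathbf 1\{|u^\top z|>2B\sqrt K\}]\le1/2$. Hence $\mathbb E[\sigma'z_i^2]\ge\gamma$.

For the cross term, put $b=u^\top z-u_iz_i-u_jz_j$. By independence, $\mathbb E[\sigma'z_iz_j]$ is unchanged if $\sigma'$ is replaced by

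$$
\sigma'(b+u_iz_i+u_jz_j)-\sigma'(b+u_iz_i)-\sigma'(b+u_jz_j)+\sigma'(b).
$$

Since $|\sigma'''|\le1/8$, it follows that $|\mathbb E[\sigma'z_iz_j]|\le|u_iu_j|/8$. Using $r/(1+r^2)\le1/2$ and $\|u\|\le B$, we get

$$
N\ \ge\ \gamma\Phi-\frac{B^2}{16}\sum_{j\in\mathcal J}\frac{u_j^2}{n+E_j}\ \ge\ \frac{\gamma\Phi}{2}.
$$

**Training examples.** Define

$$
W=\sum_{i\ne j}a_{ij}^2(1+r_{ij}^2)=\sum_{j\in\mathcal J}\frac{u_j^2E_j}{(n+E_j)^2}.
$$

The coordinates $z_i$ of the test point are orthonormal, so $\mathbb ET_1^2=\sum_i\mathbb E\big(\sum_ja_{ij}\xi_{ij}\big)^2$. For fixed $i$,

$$
\sum_ja_{ij}\xi_{ij}=-z_i\sum_ja_{ij}\psi_j+\psi_i\sum_ja_{ij}r_{ij}z_j+(y-p)\Big(z_i\sum_ja_{ij}u_j-u_i\sum_ja_{ij}r_{ij}z_j\Big).
$$

Each of the four terms has second moment at most $C\sum_ja_{ij}^2(1+r_{ij}^2)$. This follows from independence, from $\mathbb E[(y-p)^2\mid x]\le1$, and from $(\sum_ja_{ij}u_j)^2\le B^2\sum_ja_{ij}^2$. Thus $\mathbb ET_1^2\le CW$.

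**Test point.** Since $L_{ij}z_i=-r_{ij}z_j$ and $L_{ij}\log\rho=-z_i\psi_j+r_{ij}z_j\psi_i$,

$$
T_0=-\sum_j\Big(\sum_ia_{ij}\Big)\psi_j-\sum_{i\ne j}a_{ij}(z_i^2-1)\psi_j+\sum_{i\ne j}a_{ij}r_{ij}(z_i\psi_i-1)z_j.
$$

The first sum has second moment at most $C\sum_{j\in\mathcal J}u_j^2E_j^2/(n+E_j)^2$. In the other two sums, each term is a centered function of $z_i$ times a centered function of $z_j$. Terms with different unordered pairs $\{i,j\}$ are orthogonal, so each of these sums has second moment at most $CW$. Altogether,

$$
\mathbb ET_0^2+n\,\mathbb ET_1^2\ \le\ C\sum_{j\in\mathcal J}\frac{u_j^2E_j\,(E_j+n+1)}{(n+E_j)^2}\ \le\ 2C\Phi. \qquad ∎
$$

The next corollary is the anisotropic lower bound asked for by Ghosh et al. (2026).

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, we have $R_n^*(P)\ge c\min\{1,d/n\}$ for all $n\ge1$ and $d\ge C$ in each of the following cases. The constants depend only on $K$, $B$ and $\alpha>0$.*

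1. *$\Sigma\succeq\alpha I_d$ and $\|w\|=1$. The eigenvectors and the largest eigenvalue are unrestricted.*
2. *The spectrum is arbitrary and $\sum_{j>d/2}u_j^2\ge\alpha$.*

*Proof.* In case 1, Markov's inequality puts at least half of $\|w\|^2$ on directions with $\lambda_j\le2B^2$. These directions carry signal at least $\alpha/2$, and each has $D_j\ge d\,(\alpha/(2B^2))^2$. In case 2, use $D_j\ge j$. ∎

For $k$-sparse targets and $n\ge d$, comparison with Proposition 3.3 gives a gap of $\Omega(d/(k\log d))$ on each such task.

**Remark (Square loss).** Theorems 5.2 and 5.3 also hold for $y=w^\top x+N(0,1)$, with risk $\mathbb E(F-w^\top x)^2$. In the proofs, replace $\sigma$ by the identity and drop the factor $2$ in (2) and (4). The identity $\mathbb E[FT]=0$ extends to $F\in L^2$, because truncations of an invariant function are invariant.

### 5.3 A matching upper bound for Gaussian inputs

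To show that $D$ is the right notion of dimension, we give an equivariant algorithm that attains it. Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $h(t)=\phi(t)/t$, with $h(0)=0$.

Let $X$ be the $n\times d$ matrix of training inputs. The *spectral filter at level $\mu$* computes

$$
\hat w=\frac1{n\mu}X^\top h\Big(\frac{XX^\top-\tau I_n}{n\mu}\Big)\tilde y,\qquad \tilde y_t=\frac{y^t-1/2}{\kappa},
$$

where $\tau=\sum_{\lambda_i<\mu}\lambda_i$ and $\kappa=\mathbb E\sigma'(w^\top x)$. It predicts $(1-\frac1n)\sigma(\hat w^\top x)+\frac1{2n}$. If $D(\mu)>n/100$, it predicts $1/2$ instead. The scalars $\mu,\tau,\kappa$ are hyperparameters tuned to the task. The prediction depends on the inputs only through inner products, so the algorithm is equivariant.

**Theorem 5.5.** *Let $x\sim N(0,\Sigma)$ and $w^\top\Sigma w\le B^2$. For every $0<\mu\le\lambda_1$ and $n\ge1$, the spectral filter has risk at most*

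$$
C\Big(\frac{D(\mu)}{n}+\sum_{\lambda_j<\mu}u_j^2\Big),
$$

*where $C$ depends only on $B$.*

The proof is in Appendix B.1.

**Corollary 5.6.** *Let the inputs be centered Gaussian.*

1. *If $u=e_j$ and $D_j\ge C_0$, then $R_n^*(P)=\Theta(\min\{1,D_j/n\})$ for all $n$, with absolute constants.*
2. *Let $\lambda_j=j^{-a}$ and $u_j^2=j^{-b}$, with fixed $a>1/2$ and $b>1$. If $d\ge2n^{1/b}$, then $R_n^*(P)=\Theta(n^{-(b-1)/b})$.*
3. *Suppose $w^\top\Sigma w\le B^2$ and some equivariant algorithm has risk at most $\varepsilon\in(0,1]$ with $n$ examples. Then a spectral filter, or the constant predictor $1/2$, has risk at most $C\varepsilon$ with $\lceil n/\varepsilon\rceil$ examples. Here $C$ depends only on $B$.*

*Proof.* For item 1, combine Theorem 5.3 with Theorem 5.5 at $\mu=\lambda_j$. For item 2, note that $D_j=\Theta(j)$, and combine (3) with Theorem 5.5 at $\mu=\lambda_{\lceil n^{1/b}\rceil}$.

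For item 3, let $n'=\max\{n,C_0\}$. By Theorem 5.3, the directions with $D_j\ge n'$ carry signal at most $C\varepsilon$. If these are all the directions, predict $1/2$ and use Lemma A.1. Otherwise, apply Theorem 5.5 with $\mu$ the smallest $\lambda_j$ for which $D_j<n'$. ∎

### 5.4 The exact constant

For a fixed Gaussian task, Theorem 5.1 can be made asymptotically exact. In the eigenbasis of $\Sigma$, define two quadratic forms on $\mathfrak{so}(d)$:

$$
J(A)=\mathbb E\big[\sigma'(w^\top x)(w^\top Ax)^2\big],\qquad \mathcal I(A)=J(A)+\sum_{i<j}A_{ij}^2\,\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}.
$$

Here $\mathcal I$ is the Fisher information of one example about the rotation generated by $A$, and $J$ is the part supplied by the label. Let $A_1,\dots,A_m$ be an $\mathcal I$-orthonormal basis of a complement of $\ker\mathcal I$, and put

$$
d^*(\Sigma,w)=\sum_{a=1}^mJ(A_a).
$$

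Since $0\le J\le\mathcal I$, this is the trace of $J$ relative to $\mathcal I$ on $\mathfrak{so}(d)/\ker\mathcal I$. In particular, it does not depend on the choice of basis.

**Theorem 5.7 (Exact constant).** *For every $\Sigma\succ0$ and $w\ne0$, the task with $x\sim N(0,\Sigma)$ satisfies*

$$
\lim_{n\to\infty}n\,R_n^*(P)=\tfrac12\,d^*(\Sigma,w).
$$

The proof is in Appendix B.2. For isotropic inputs, $\mathcal I=J$ has rank $d-1$, so the limit is $(d-1)/2$. For $u=e_j$, both forms are diagonal in the entries of $A$, and

$$
d^*=\sum_{i\ne j}\frac{\kappa\lambda_i^2}{\kappa\lambda_i^2+(\lambda_i-\lambda_j)^2},\qquad\kappa=\mathbb E_{z\sim N(0,1)}\,\sigma'(z).
$$

Each plane of rotation thus costs the fraction of its information that comes from the labels.

## 6 Conclusion

The weakness of rotation-invariant algorithms on sparse targets does not depend on symmetric inputs. The $\Omega(d/n)$ bound persists for broad classes of anisotropic and non-Gaussian inputs. For Gaussian inputs, anisotropy helps only when the signal lies in directions of small effective dimension, and a linear spectral method then benefits too.

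For Gaussian tasks, our bounds are exact as $n\to\infty$, and they match at finite $n$ in the first two cases of Corollary 5.6. For a general target at finite $n$, they leave a factor $1/\varepsilon$ in the sample size needed for risk $O(\varepsilon)$. We have not closed this gap.

## References

- E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.
- P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.
- A. Ghosh, B. Yu, M. Warmuth and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
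- Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv preprint, 2021.
- M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist.*, 2022.
- M. Warmuth, W. Kotłowski and E. Amid. A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. *ALT*, 2021.
- M. Warmuth, W. Kotłowski, M. Jones and E. Amid. How rotation invariant algorithms are fooled by noise on sparse targets. *ALT*, 2025.
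- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Some Basic Inequalities

**Lemma A.1.** *For $p\in(0,1)$, $q\in[0,1]$ and $a,b\in\mathbb R$,*

$$
\mathrm{kl}(p,q)\ge2(q-p)^2,\qquad \mathrm{kl}(p,q)\ge\frac{(q-p)^2}{2\big(p(1-p)+|q-p|\big)},\qquad \mathrm{kl}(\sigma(a),\sigma(b))\le\frac{(a-b)^2}{8}.
$$

*Proof.* We have $\mathrm{kl}(p,q)=\int_p^q\frac{t-p}{t(1-t)}\,dt$. On the interval of integration, $t(1-t)$ is at most $1/4$ and at most $p(1-p)+|q-p|$. This gives the first two bounds. The function $b\mapsto\mathrm{kl}(\sigma(a),\sigma(b))$ and its derivative vanish at $b=a$, and its second derivative is $\sigma'(b)\le1/4$. This gives the third. ∎

**Lemma A.2.** *Let $\zeta_1,\zeta_2,\dots$ be independent $N(0,I_n)$ vectors.*

1. *If $m\le n/100$, the matrix $Z=[\zeta_1,\dots,\zeta_m]$ satisfies $Z^\top Z\succeq\frac n2I_m$ with probability at least $1-2e^{-cn}$.*
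2. *If $0\le b_i\le1$ and $\sum_ib_i^2\le n$, then $\|\sum_ib_i(\zeta_i\zeta_i^\top-I_n)\|\le Cn$ with probability at least $1-2e^{-n}$.*

*Proof.* Both are standard (Vershynin, 2018). The least singular value of $Z$ is at least $\sqrt n-\sqrt m-t$ with probability at least $1-2e^{-ct^2}$. Taking $t=0.19\sqrt n$ proves item 1.

For a fixed unit vector $v$, Bernstein's inequality gives $|\sum_ib_i((v^\top\zeta_i)^2-1)|\le Cn$, except with probability $2e^{-4n}$. A union bound over a $\frac14$-net of size $9^n$ proves item 2. ∎

## B Omitted Proofs

### B.1 Proof of Theorem 5.5

Work in the eigenbasis and rescale so that $\mu=1$. Write $D=D(1)\ge1$. If $D>n/100$, the risk is at most $\ln2\le CD/n$. So assume $D\le n/100$. Note that $\kappa$ is bounded below in terms of $B$, so the entries of $\tilde y$ are bounded.

**Splitting the Gram matrix.** Write $X=Z\Lambda^{1/2}$, where $Z$ has i.i.d. standard Gaussian entries. Use the subscript $+$ for the $m\le D$ coordinates with $\lambda_i\ge1$, and $-$ for the rest. Then $(XX^\top-\tau I_n)/n=G+\Delta$, where

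$$
G=\frac1nZ_+\Lambda_+Z_+^\top,\qquad\Delta=\frac1n\big(Z_-\Lambda_-Z_-^\top-\tau I_n\big).
$$

The matrix $\Delta$ is independent of $Z_+$. For $\zeta\sim N(0,I_n)$ we have $\mathbb E(\zeta\zeta^\top-I_n)^2=(n+1)I_n$. Since $\operatorname{tr}\Lambda_-^2\le D$, this gives

$$
\mathbb E\Delta^2\preceq\frac{2D}{n}I_n. \tag{6}
$$

Let $\mathcal E$ be the event that

$$
Z_+^\top Z_+\succeq\tfrac n2I_m,\qquad\|\Delta\|\le C,\qquad\|Z_-\Lambda_-\|\le C\sqrt n.
$$

By Lemma A.2, with item 2 applied to $b_i=\lambda_i$ and to $b_i=\lambda_i^2$, we have $\Pr(\mathcal E^c)\le Ce^{-cn}$.

**A perturbation bound.** For $f\in\{\phi,h\}$, put $\delta_f=f(G+\Delta)-f(G)$. Both $f'$ and $f''$ are square integrable, so $f'(s)=\int e^{\mathrm i ts}\nu(t)\,dt$ for some integrable $\nu$. Duhamel's formula gives

$$
\delta_f=\int\nu(t)\int_0^1e^{\mathrm it(1-r)(G+\Delta)}\,\Delta\,e^{\mathrm itrG}\,dr\,dt.
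$$

Both exponentials are unitary, and the right one is determined by $Z_+$. So for any vector $v$ determined by $Z_+$, Minkowski's inequality and (6) give

$$
\mathbb E\big[\|\delta_fv\|^2\mid Z_+\big]\le C\,\frac Dn\,\|v\|^2. \tag{7}
$$

**Comparison with least squares.** We have $\Lambda^{1/2}\hat w=M\tilde y$, where $M=\frac1n\Lambda Z^\top h(G+\Delta)$. Let $M_0$ be the matrix whose $+$ block is $Z_+^\dagger=(Z_+^\top Z_+)^{-1}Z_+^\top$ and whose $-$ block is zero.

On $\mathcal E$, the nonzero eigenvalues of $G$ are at least $1/2$. Hence $\phi(G)$ is the projection onto the column space of $Z_+$, and $Z_+^\dagger\phi(G)=Z_+^\dagger$. We also have $\frac1n\Lambda_+Z_+^\top=Z_+^\dagger G$ and $G\,h(G+\Delta)=\phi(G+\Delta)-\Delta\,h(G+\Delta)$. Therefore

$$
(M-M_0)_+=Z_+^\dagger\big(\delta_\phi-\Delta h(G)-\Delta\delta_h\big),\qquad(M-M_0)_-=\frac1n\Lambda_-Z_-^\top\big(h(G)+\delta_h\big).
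$$

The functions $\phi$ and $h$ are bounded, and $\|Z_+^\dagger\|\le\sqrt{2/n}$ on $\mathcal E$. Thus

$$
\|M-M_0\|\le C/\sqrt n\quad\text{on }\mathcal E. \tag{8}
$$

For $v$ determined by $Z_+$, we have $\mathbb E[\|\Lambda_-Z_-^\top h(G)v\|^2\mid Z_+]=\operatorname{tr}(\Lambda_-^2)\|h(G)v\|^2\le CD\|v\|^2$. Together with (6) and (7), this gives

$$
\mathbb E\big[\|(M-M_0)v\|^2\mathbf 1_{\mathcal E}\mid Z_+\big]\le C\,\frac D{n^2}\,\|v\|^2. \tag{9}
$$

Now split $\tilde y=v_1+v_2+v_3$, with $\sigma$ acting entrywise:

$$
v_1=\frac{\sigma(Z_+u_+)-1/2}{\kappa},\qquad v_2=\frac{\sigma(Zu)-\sigma(Z_+u_+)}{\kappa},\qquad v_3=\frac{y-\sigma(Zu)}{\kappa}.
$$

- The vector $v_1$ is determined by $Z_+$ and has $\|v_1\|^2\le Cn$, so (9) applies.
- We have $\mathbb E\|v_2\|^2\le Cn\|u_-\|^2$, and we use (8).
- Given $Z$, the entries of $v_3$ are independent, centered and bounded. So we may sum (9) over the $n$ standard basis vectors.

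Combining the three bounds,

$$
\mathbb E\big[\|(M-M_0)\tilde y\|^2\mathbf 1_{\mathcal E}\big]\le C\big(D/n+\|u_-\|^2\big). \tag{10}
$$

**Error of least squares.** By Stein's identity, each example satisfies $\mathbb E[z\tilde y]=u$. So $Z_+^\top(\tilde y-Z_+u_+)$ is a sum of $n$ i.i.d. centered vectors. By the Cauchy–Schwarz inequality, each has second moment at most $Cm$. Hence

$$
\mathbb E\big[\|M_0\tilde y-u\|^2\mathbf 1_{\mathcal E}\big]\le Cm/n+\|u_-\|^2. \tag{11}
$$

**Logistic risk.** By Lemma A.1, the predictor $\sigma(\hat w^\top x)$ has excess risk at most $\|M\tilde y-u\|^2/8$. Mixing it with $1/2$ raises the log loss by at most $-\ln(1-1/n)\le2/n$, and caps the loss at $\ln(2n)$. The event $\mathcal E^c$ therefore contributes at most $C\ln(2n)e^{-cn}\le C/n$. Since $D\ge1$, the theorem follows from (10) and (11). ∎

### B.2 Proof of Theorem 5.7

In this proof, constants may depend on $(\Sigma,w)$, but not on $n$ or the algorithm. The score along $A\in\mathfrak{so}(d)$ is

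$$
\xi_A=-\sum_{i<j}A_{ij}\big(\lambda_i^{-1}-\lambda_j^{-1}\big)x_ix_j+(y-p)\,w^\top Ax.
$$

Its variance is $\mathcal I(A)$. Thus the scores $\xi_1,\dots,\xi_m$ of the basis $A_1,\dots,A_m$ are orthonormal. Also $d^*>0$, because $w\ne0$ and $d\ge2$.

**Lower bound.** Apply Theorem 5.1 with $g_a(x)=w^\top A_ax$, so that $N=d^*$. Put $v=p(1-p)=\sigma'(w^\top x)$. Given $x$, the variables $T_1,\dots,T_n$ are i.i.d. and centered, with variance $\sum_ag_a(x)^2$. All moments of $T_0$ and $T_1$ are finite. Hence

$$
\mathbb E[vT^2]=nd^*+O(1),\qquad\mathbb ET^4=O(n^2).
$$

Consider an equivariant algorithm with risk $R$, and put $\delta=F-p$. By the Cauchy–Schwarz inequality, (2) and Lemma A.1,

$$
(d^*)^2=(\mathbb E[\delta T])^2\le\mathbb E\Big[\frac{\delta^2}{v+|\delta|}\Big]\,\mathbb E\big[(v+|\delta|)T^2\big]\le2R\,\big(nd^*+C+Cn\sqrt R\big).
$$

Along any sequence of algorithms with $n\to\infty$ and $nR$ bounded, the last factor is $n(d^*+o(1))$. Therefore $\liminf nR_n^*(P)\ge d^*/2$.

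**Upper bound.** Let $\theta_*=(\Sigma^{-1},w)$, and consider its orbit

$$
\mathcal M=\{(U\Sigma^{-1}U^\top,\,Uw):U\in\mathcal O(d)\}.
$$

Let $\hat\theta=(\hat\Omega,\hat w)$ minimize over $\mathcal M$ the negative log-likelihood

$$
\ell_n(\Omega,b)=\frac1n\sum_{t=1}^n\Big(\tfrac12(x^t)^\top\Omega x^t+\ln\big(1+e^{b^\top x^t}\big)-y^tb^\top x^t\Big)-\tfrac12\ln\det\Omega,
$$

and predict $\sigma(\hat w^\top x)$. To break ties equivariantly, rotate the sample by a Haar-random matrix, apply a fixed measurable selection rule, and rotate back. This is the symmetrization used by Li, Zhang and Arora (2021, Appendix D).

We first bound the moments of $\hat\theta$. On the convex hull of $\mathcal M$, the Hessian of $\ell_n$ is block diagonal, and its $\Omega$ block is uniformly positive definite. Its $b$ block dominates

$$
\frac1n\sum_t\sigma'\big(\|w\|\|x^t\|\big)\,x^t(x^t)^\top.
$$

This is an average of i.i.d. bounded matrices with positive definite mean. So, except with probability $Ce^{-cn}$, the function $\ell_n$ is $c$-strongly convex on the hull. On that event, $\ell_n(\hat\theta)\le\ell_n(\theta_*)$ implies $\|\hat\theta-\theta_*\|\le C\|\nabla\ell_n(\theta_*)\|$. The gradient is an average of centered i.i.d. terms with all moments finite, and $\mathcal M$ is compact. Thus

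$$
\mathbb E\|\hat\theta-\theta_*\|^4=O(n^{-2}). \tag{12}
$$

Next, $\mathcal I(A)=0$ exactly when $A$ commutes with $\Sigma$ and $Aw=0$. So $\ker\mathcal I$ is the Lie algebra of the stabilizer of $\theta_*$. Acting on $\theta_*$ by $\exp(\sum_a\beta_aA_a)$ therefore gives a smooth chart of $\mathcal M$ near $\theta_*$, with coordinates $\beta\in\mathbb R^m$. In this chart, the Fisher information at $0$ is $I_m$.

We use the following classical result (van der Vaart, 1998, Theorem 5.39). Suppose a model is differentiable in quadratic mean at an interior point, with nonsingular Fisher information, and its log-density is locally Lipschitz in the parameter with a square-integrable Lipschitz constant. Then a consistent maximum likelihood estimator is asymptotically normal, with the inverse information as its covariance. Our model is smooth, with log-density derivatives bounded by polynomials in $\|x\|$, and (12) gives consistency. Hence $\sqrt n\,\hat\beta$ converges in distribution to $N(0,I_m)$.

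Near $\theta_*$, the excess risk of $\hat w$ equals $\frac12J(\sum_a\hat\beta_aA_a)+o(\|\hat\beta\|^2)$. It is everywhere at most $C\|\hat w-w\|^2$, so by (12), $n$ times the excess risk is uniformly integrable. Its expectation therefore converges to $\frac12\sum_aJ(A_a)=d^*/2$. ∎
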